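\documentclass{llncs}

\usepackage{amsmath, amssymb}
\usepackage{stmaryrd}
\usepackage{proof}

\newcommand{\type}{\mbox{\sl Type}}
\newcommand{\tpi}[3]{\Pi #1 \mbox{:} #2 .\, #3}
\newcommand{\vc}[1]{\overrightarrow{#1}}
\newcommand{\tpis}[3]{\Pi \vc{#1 \mbox{:} #2} .\, #3}
\newcommand{\up}[2]{{\uparrow}^{#1}_{#2}\,}
\newcommand{\dn}[2]{{\downarrow}^{#1}_{#2}\,}
\newcommand{\den}[1]{\llbracket #1 \rrbracket}
\newcommand{\sN}{[\vc{N/x}]}
\newcommand{\sX}{[\vc{N/X}]}
\newcommand{\eps}{\varepsilon}
\newcommand{\ra}{\rightarrow}

\begin{document}

\title{LF Typing as a Simply Typed Equation and Its Consequences for
Proof Search and Proof Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Translations of the Logical Framework (LF) into simply typed languages
restore dependent types through typing predicates, and are then
optimized by dropping some uses of these predicates. We show that the
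predicates are not needed at all. For every valid LF signature and type
there is a linear-size equation of the pure simply typed
$\lambda$-calculus, in one unknown, whose solutions are exactly the
canonical inhabitants of the type, abstracted over the constants of the
signature. The construction extends to queries with meta-variables and
unification constraints. We derive two algorithmic results for
second-order signatures, those in which objects bind only variables of
base type. First, over a fixed such signature, a proof that omits its
rigid arguments, or that is compressed by first-order abbreviations,
can be checked by a randomized algorithm in time polynomial in its
compact size and in the logarithm of a bound on its explicit size.
Second, type checking is decidable for infinite proofs given by guarded
first-order recursive definitions, with no pattern restriction on
recursive calls.
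\end{abstract}

\section{Introduction}

The Logical Framework (LF) \cite{HHP93} represents the judgments of a
formal system by dependent types and its derivations by
$\lambda$-terms. These terms are also simply typed, which invites the
use of simply typed tools for finding and checking them. The
dependencies that simple types forget must then be enforced in some
other way. Since the work of Felty and Miller \cite{FM90}, the usual
way has been a logic program that defines a typing predicate.

Much of what such a program checks is redundant. Snow, Baelde and
Nadathur \cite{SBN10a,SBN10b} showed that the typing premise of a
variable can be dropped when the variable has a \emph{rigid}
occurrence, and Southern and Nadathur \cite{SN13} enlarged this class.
Necula and Lee \cite{NL98} and Reed \cite{Ree08} remove similar
redundancy from the proof terms themselves. This work raises two broad
questions. How much of the typing machinery does a simply typed
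treatment of LF really need? In particular, \cite{SBN10b} asks whether
unification can be trusted to bind meta-variables only to well-typed
terms. And when redundant information has been removed from a proof,
must a checker spend the time needed to put it back?

We answer the first question by showing that unification alone suffices,
provided that the encoding is changed. From a signature we compute two
substitutions. One labels each subterm with the type that it has, and
the other with the type that its position requires. A term is well typed
exactly when the two results are $\beta\eta$-equal
(Theorem~\ref{thm:equation}). Every LF query thereby becomes a single
simply typed equation that has one unknown for each term sought, and
whose unifiers are precisely the LF answers (Theorem~\ref{thm:search}).
These results hold for all valid signatures.

The equation also bears on the second question, because substitutions
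can be applied to a compressed term without expanding it. Here we
restrict attention to second-order signatures, which include the
standard encodings of first-order and higher-order logic. Over a fixed
such signature, we give randomized checkers for compact proofs whose
running time is polynomial in the compact size and in the
\emph{logarithm} of the explicit size, or of a given bound on it
(Theorems~\ref{thm:abbrev} and~\ref{thm:rigid}). This can be
exponentially faster than reconstructing the proof, even with maximal
sharing. We also decide typing for infinite proofs given by guarded
first-order recursion (Theorem~\ref{thm:rec}).

Section~\ref{sec:lf} presents LF, and Section~\ref{sec:premises}
explains the difficulty with meta-variables. The equation and its
application to proof search occupy Section~\ref{sec:equation}.
Section~\ref{sec:compact} treats compact and infinite proofs, and
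Section~\ref{sec:conclusion} describes what remains open.

\section{LF and its simply typed skeleton}
\label{sec:lf}

Simple types are built by $\ra$ from a single atom $o$. Equality of
simply typed terms means $\beta\eta$-equality. Every term has a unique
$\beta\eta$-long normal form, and we take the \emph{size} of a normal
form to be its number of variable occurrences. Two terms $h~\vc{M}$
and $h'~\vc{N}$ of type $o$ that have variables as heads are equal just
when their heads coincide and their arguments are pairwise equal.

We use LF in canonical form. Kinds, types, base types and objects are
given by
\[
\begin{array}{rclrcl}
K & := & \type \mid \tpi{x}{A}{K} \qquad\qquad & A, B & := & P \mid \tpi{x}{A}{B}\\
P, Q & := & u~M_1 \ldots M_k & M, N & := & \lambda x.M \mid x~M_1 \ldots M_k
\end{array}
\]
Here $x,y,z$ denote object variables, $u$ a type family variable, and
$w$ a variable of either sort; $T$ denotes a type or a kind.
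Abstractions carry no LF type, since in a canonical derivation that
type is determined by the type being checked. A \emph{context} or
\emph{signature} $\Gamma$ is a list of declarations $x:A$ and $u:K$ of
distinct variables, each mentioning only earlier ones. We also call the
variables of a signature its constants.

The \emph{skeleton} $T^\circ$ is the simple type defined by
$P^\circ = \type^\circ = o$ and
$(\tpi{x}{A}{T})^\circ = A^\circ \ra T^\circ$. A variable declared by
$w:T$ is given the simple type $T^\circ$. Objects and base types are
assumed to be simply typed and in long normal form, and substitution
into them is followed by normalization.

\begin{figure}[t]
\[
\infer{\Gamma \vdash \lambda x.M : \tpi{x}{A}{B}}{\Gamma, x:A \vdash M : B}
\qquad
\infer{\Gamma \vdash \tpi{x}{A}{B} : \type}
      {\Gamma \vdash A : \type & \Gamma, x:A \vdash B : \type}
\]
\[
\infer[(T \mbox{ is } \type \mbox{ or a base type})]
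      {\Gamma \vdash w~N_1 \ldots N_k : T\sN}
      {(w : \tpis{x}{B}{T}) \in \Gamma &
       \Gamma \vdash N_i : B_i\sN \quad (1 \le i \le k)}
\]
\caption{Typing rules of canonical LF}
\label{fig:lf}
\end{figure}

The typing rules appear in Figure~\ref{fig:lf}; the last one is called
\emph{backchaining}. Note that $B_i\sN$ depends only on
$N_1,\ldots,N_{i-1}$. A type $A$ is \emph{valid} in $\Gamma$ if
$\Gamma \vdash A : \type$. A kind $\tpis{x}{A}{\type}$ is valid if each
$A_i$ is valid in the context extended by its predecessors. A context
is valid if each type or kind in it is valid in the preceding part. We
need the following standard facts.

\begin{proposition}[\cite{HHP93,HL07}]
\label{prop:subst}
Derivability is preserved by weakening. Suppose that
$\Gamma' = \Gamma, x_1:B_1, \ldots, x_k:B_k$ is valid, that $A$ is
valid in $\Gamma'$, and that $\Gamma \vdash N_i : B_i\sN$ for all $i$.
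Then $A\sN$ is valid in $\Gamma$, and $\Gamma' \vdash M : A$ implies
$\Gamma \vdash M\sN : A\sN$.
\end{proposition}

In particular, if the premises of a backchaining step are derivable in
a valid context, then the types $B_i\sN$ occurring in them are valid.

\section{Typing premises and meta-variables}
\label{sec:premises}

The translation of \cite{SBN10b} turns a declaration
$c : \tpis{x}{B}{P}$ into a clause with head $hastype~(c~\vc{x})~P$ and
one typing premise for each $x_i$. The variable $x_i$ is \emph{rigid}
if $P$ has a subterm $x_i~\vc{y}$, with $\vc{y}$ distinct variables
bound in $P$, that does not lie in an argument of any $x_j$. The
premises of rigid variables are dropped. This is correct for closed
valid goals.

It is not correct when goals contain meta-variables and unification is
complete. Consider the signature
\begin{tabbing}
\qquad\=\kill
\>$nat : \type$, \quad $z : nat$, \quad $num : nat \ra \type$, \quad $c : num~z$,\\
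\>$box : (\tpi{x}{nat}{num~x}) \ra nat$, \quad $p : nat \ra num~z \ra \type$,\\
\>$k : \tpi{F}{(\tpi{x}{nat}{num~x})}{p~(box~(\lambda x.F~x))~(F~z)}$.
\end{tabbing}
Since $F$ is rigid, the clause for $k$ has no premise. The goal $p~X~c$
unifies with its head by $F := \lambda x.c$, and $X$ is bound to the
ill-typed term $box~(\lambda x.c)$. An interpreter may avoid this by
suspending the equation $F~z = c$ or by checking answers afterwards. We
seek instead an encoding that has no ill-typed unifiers.

\section{Typing as an equation}
\label{sec:equation}

Fix a fresh variable $\tau : o \ra o \ra o$. We read $\tau~P~r$ as the
term $r$ tagged with the base type $P$. For each sign
$\eps \in \{+,-\}$, Figure~\ref{fig:tags} defines two operations on
simply typed terms. The first, $\up{\eps}{T} r$, wraps a term that is
\emph{declared} to have type $T$. The second, $\dn{\eps}{A} v$, wraps a
term that is \emph{required} to have type $A$. Both preserve simple
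types. The signs differ only in which operation inserts the tag.

\begin{figure}[t]
\[
\begin{array}{c}
\up{+}{P} r := \tau~P~r \qquad \dn{+}{P} v := v \qquad\qquad
\up{-}{P} r := r \qquad \dn{-}{P} v := \tau~P~v\\[8pt]
\begin{array}{rcl}
\up{\eps}{Type} r & := & r\\[3pt]
\up{\eps}{\Pi x:A.T} r & := & \lambda x.\ \up{\eps}{T} (r~(\dn{\eps}{A} x))\\[3pt]
\dn{\eps}{\Pi x:A.B} v & := & \lambda x.\ (\lambda x.\ \dn{\eps}{B} (v~x))~(\up{\eps}{A} x)
\end{array}
\end{array}
\]
\caption{The tagging operations. The variable $x$ is not free in $r$,
$v$ or $A$; its occurrences in $T$ and $B$ are bound by the nearest
$\lambda x$.}
\label{fig:tags}
\end{figure}

These definitions make sense when the arguments of base types are
arbitrary simply typed terms. They respect equality of those arguments
and commute with substitutions that leave $\tau$ fixed.

A context $\Gamma$ determines two substitutions $\rho^\eps_\Gamma$. For
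the empty context they are the identity, and otherwise
\[
t\,\rho^\eps_{\Gamma, w:T} \ :=\ (t[\up{\eps}{T} w / w])\,\rho^\eps_\Gamma .
\]
Since a declaration mentions only earlier variables,
$\rho = \rho^\eps_\Gamma$ satisfies $w\rho = \up{\eps}{T\rho} w$ for
every $w:T$ in $\Gamma$. Finally, we put
\[
\den{M : A}^\eps_\Gamma := (\dn{\eps}{A} M)\,\rho^\eps_\Gamma
\qquad\qquad
\den{P}^\eps_\Gamma := P\,\rho^\eps_\Gamma .
\]
There is no recursion on $M$ in this definition. That is what will
allow us to replace $M$ by an unknown.

As an illustration, take $nat$, $z$ and $num$ as above, together with
$d : \tpi{x}{nat}{num~x}$. Both substitutions fix $nat$, and they act
on the other constants as follows:
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
 & z & num & d\\[2pt]
\rho^+ & \tau~nat~z & num & \lambda x.\,\tau~(num~x)~(d~x)\\
\rho^- & z & \lambda x.\,num~(\tau~nat~x) & \lambda x.\,d~(\tau~nat~x)
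\end{array}
\]
Write $\bar{t}$ for $\tau~nat~t$. For the judgment $d~z : num~z$, both
signs yield $\tau~(num~\bar z)~(d~\bar z)$. For the false judgment
$\lambda x.d~x : nat \ra num~z$, they yield
$\lambda x.\,\tau~(num~\bar x)~(d~\bar x)$ and
$\lambda x.\,\tau~(num~\bar z)~(d~\bar x)$.

\begin{theorem}
\label{thm:equation}
Let $\Gamma$ be a valid context and $A$ a type valid in $\Gamma$. Let
$M$ be any long normal term of simple type $A^\circ$ in which $\tau$ is
not free. Then the following are equivalent:
\begin{itemize}
\item $M$ is an LF object and $\Gamma \vdash M : A$ is derivable;
\item $\den{M : A}^+_\Gamma = \den{M : A}^-_\Gamma$.
\end{itemize}
\end{theorem}

The proof uses two lemmas, neither of which assumes validity. The first
computes the outermost layer of each side, and the second removes tags.

\begin{lemma}
\label{lem:unfold}
Let $y : \tpis{x}{B}{P}$ or $u : \tpis{x}{B}{\type}$ be a declaration
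in $\Gamma$. Let $M$ and $\vc{N}$ be terms of the appropriate simple
types, and write $N_i^\eps$ for $\den{N_i : B_i\sN}^\eps_\Gamma$. Then
\begin{align}
\den{\lambda x.M : \tpi{x}{A}{A'}}^\eps_\Gamma
  &= \lambda x.\,\den{M : A'}^\eps_{\Gamma, x:A} \label{eq:abs}\\
\den{y~\vc{N} : Q}^+_\Gamma
  &= \tau~\den{P\sN}^+_\Gamma~(y~N_1^+ \ldots N_k^+) \label{eq:plus}\\
\den{y~\vc{N} : Q}^-_\Gamma
  &= \tau~\den{Q}^-_\Gamma~(y~N_1^- \ldots N_k^-) \label{eq:minus}\\
\den{u~\vc{N}}^\eps_\Gamma
  &= u~N_1^\eps \ldots N_k^\eps . \label{eq:fam}
\end{align}
\end{lemma}

\begin{proof}
Write $\rho$ for $\rho^\eps_\Gamma$. The left side of (\ref{eq:abs})
reduces to $\lambda x.\,((\dn{\eps}{A'} M)[\up{\eps}{A} x/x])\rho$,
which is the right side by definition. For the other equations, one
$\beta$-step gives
\[
(\up{\eps}{\Pi x:B.T} r)~N = \up{\eps}{T[N/x]} (r~(\dn{\eps}{B} N)).
\]
Let $w : \tpis{x}{B}{T}$ be the declaration in question. Applying this
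identity $k$ times to $(w\rho)~(N_1\rho) \ldots (N_k\rho)$, we obtain
\[
(w~\vc{N})\rho = \up{\eps}{T'} (w~N_1^\eps \ldots N_k^\eps),
\qquad\mbox{where } T' = (T\sN)\rho .
\]
The base cases of Figure~\ref{fig:tags} now give
(\ref{eq:plus})--(\ref{eq:fam}). \qed
\end{proof}

\begin{lemma}
\label{lem:erase}
Let $e$ be the substitution of $\lambda p.\lambda r.r$ for $\tau$. If
$\tau$ is not free in $M$ or $P$, then $\den{M : A}^\eps_\Gamma\,e = M$
and $\den{P}^\eps_\Gamma\,e = P$.
\end{lemma}

\begin{proof}
By simultaneous induction on $T$ and $A$, using $\eta$ in the product
cases, $(\up{\eps}{T} r)e = re$ and $(\dn{\eps}{A} v)e = ve$. Induction
on $\Gamma$ then gives $(t\rho^\eps_\Gamma)e = te$ for all $t$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:equation}]
Suppose that the equation holds. We derive $\Gamma \vdash M : A$ by
induction on $M$, for all $\Gamma$ and $A$, valid or not. If $A$ is a
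product, then $M$ is an abstraction, and we use (\ref{eq:abs}) and the
induction hypothesis. Otherwise $A$ is a base type $Q$ and
$M = h~\vc{N}$. The negative side has head $\tau$. If $h$ were a type
family, or were not declared in $\Gamma$, the positive side would have
head $h$. So $\Gamma$ contains a declaration $h : \tpis{x}{B}{P}$.
Comparing (\ref{eq:plus}) with (\ref{eq:minus}), we find
\[
\den{P\sN}^+_\Gamma = \den{Q}^-_\Gamma
\qquad\mbox{and}\qquad N_i^+ = N_i^- \quad (1 \le i \le k).
\]
Applying the induction hypothesis for $i = 1,\ldots,k$ in turn shows
that each $N_i$ is an object with $\Gamma \vdash N_i : B_i\sN$. By
Lemma~\ref{lem:erase}, the first equation gives $P\sN = Q$.
Backchaining concludes this direction.

For the converse, we prove two claims together, for all valid $\Gamma$:
\begin{itemize}
\item[(a)] if $A$ is valid and $\Gamma \vdash M : A$, then
$\den{M : A}^+_\Gamma = \den{M : A}^-_\Gamma$;
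\item[(b)] if $Q$ is a valid base type, then
$\den{Q}^+_\Gamma = \den{Q}^-_\Gamma$.
\end{itemize}
Induction on derivations does not apply, because (a) needs (b) for a
type that may be much larger than $M$. We use induction on the size of
the long normal form of the negative side, here counting abstractions
as well. This normal form exists because that side is simply typed.

Consider (a) with $A = \tpi{x}{A_1}{A_2}$. The context $\Gamma, x:A_1$
is valid and $A_2$ is valid in it, so (\ref{eq:abs}) reduces the claim
to a smaller instance. If $A$ is a base type $Q$, the derivation ends
in backchaining. Thus $M = y~\vc{N}$, $Q = P\sN$ and
$\Gamma \vdash N_i : B_i\sN$, and the types $B_i\sN$ are valid by
Proposition~\ref{prop:subst}. By (\ref{eq:minus}), the normal forms of
$\den{Q}^-_\Gamma$ and of the $N_i^-$ are proper subterms of that of
the negative side. The induction hypothesis gives
$\den{Q}^+_\Gamma = \den{Q}^-_\Gamma$ and $N_i^+ = N_i^-$, so
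(\ref{eq:plus}) and (\ref{eq:minus}) agree.

In (b) we have $Q = u~\vc{N}$, and the derivation of validity ends in
backchaining on $u$. Again each $N_i$ has the valid type $B_i\sN$. By
(\ref{eq:fam}), the induction hypothesis applies to each $N_i$ and
yields the claim. \qed
\end{proof}

\subsection{Application to proof search}

A \emph{query} consists of a valid context
$\Gamma, X_1:A_1, \ldots, X_m:A_m$ and a possibly empty list of
constraints $U_j \doteq V_j$, where $U_j$ and $V_j$ have the same valid
type $C_j$ in that context. An \emph{answer} is a list of objects
$\vc{N}$ such that $\Gamma \vdash N_i : A_i\sX$ for all $i$ and
$U_j\sX = V_j\sX$ for all $j$. This covers LF unification. It also
covers the search for an inhabitant of a type with meta-variables: let
$X_m$ stand for the inhabitant.

Let $\vc{w}$ list the constants of $\Gamma$, and let $\vc{c}$ list the
object constants among them. For each $i$, take an unknown $Y_i$ such
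that $Y_i~\vc{c}$ has type $A_i^\circ$. With $q$ fresh, $W_j^+ = U_j$
and $W_j^- = V_j$, define
\begin{align*}
t^\eps &:= q~(\dn{\eps}{A_1} X_1) \ldots (\dn{\eps}{A_m} X_m)~
             (\dn{\eps}{C_1} W_1^\eps) \ldots (\dn{\eps}{C_l} W_l^\eps),\\
E^\eps &:= \lambda \tau.\lambda \vc{w}.\lambda q.\
   \bigl((\lambda \vc{X}.\,t^\eps)~(Y_1~\vc{c}) \ldots (Y_m~\vc{c})\bigr)\,\rho^\eps_\Gamma .
\end{align*}
We write each step of $\rho^\eps_\Gamma$ as a redex
$(\lambda w.\,\cdots)~(\up{\eps}{T} w)$. Then $E^\eps$ is a pure
$\lambda$-term whose only free variables are the $Y_i$, each occurring
once. Every base type of the query is copied at most once, and every
product contributes a bounded number of nodes. For a query of size $n$,
$E^\eps$ therefore has $O((m+1)n)$ nodes, not counting simple type
annotations.

\begin{theorem}
\label{thm:search}
Let $\theta$ be any simply typed substitution for $Y_1,\ldots,Y_m$.
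Then $E^+\theta = E^-\theta$ if and only if the query has an answer
$\vc{N}$ such that $Y_i\theta = \lambda\vc{c}.N_i$ for all $i$.
\end{theorem}

\begin{proof}
We may assume that the variables bound in $E^\eps$ are not free in any
$Y_i\theta$. Let $N_i$ be the long normal form of $(Y_i\theta)~\vc{c}$.
Then $Y_i\theta = \lambda\vc{c}.N_i$, and $\tau$ is not free in $N_i$.
The body of $E^\eps\theta$ is $q$ applied to the terms
\[
\den{N_i : A_i\sX}^\eps_\Gamma
\qquad\mbox{and}\qquad
\den{W_j^\eps\sX : C_j\sX}^\eps_\Gamma .
\]
If $N_1,\ldots,N_{i-1}$ are well typed, then $A_i\sX$ is valid. By
Theorem~\ref{thm:equation} and induction on $i$, the first $m$
arguments agree for the two signs exactly when all the $N_i$ are well
typed. In that case $U_j\sX$ and $V_j\sX$ have the valid type $C_j\sX$.
If they are equal, the corresponding arguments of $q$ agree by
Theorem~\ref{thm:equation}. If those arguments agree, then
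$U_j\sX = V_j\sX$ by Lemma~\ref{lem:erase}. \qed
\end{proof}

The theorem does not assume that $\theta$ is closed. No unifier binds a
meta-variable to an ill-typed term, or to a term that encodes no LF
object. Viewed as a translation into predicate logic, it replaces the
whole $hastype$ program by the clause $\forall x.~eq~x~x$.

\begin{corollary}
Applied to $E^+ \doteq E^-$, Huet's preunification procedure
\cite{Hue75} enumerates exactly the answers to the query, abstracted
over $\vc{c}$.
\end{corollary}

\begin{proof}
The procedure enumerates substitutions $\sigma$ that solve the equation
up to flexible-flexible pairs, and every unifier is, on the $Y_i$, an
instance of one of them. Given such a $\sigma$, send all remaining free
variables to constant functions returning one fresh variable of type
$o$. This yields a unifier. If some $Y_i\sigma$ were not closed, the
fresh variable would occur in its image, contrary to
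Theorem~\ref{thm:search}. So each $\sigma$ is closed on the $Y_i$ and
is already a unifier. \qed
\end{proof}

\begin{remark}
Abstraction over the constants cannot simply be omitted. Suppose that
two distinct normal terms, possibly containing constants, are unified
by substituting $N$ for a single unknown $X$ of type $o$. At a first
disagreement one of them has $X$ and the other has some term $t$, and
$N = t[N/X]$ forces $N = t$. A nontrivial equation in $X$ thus has at
most one solution, so it cannot define the natural numbers.
\end{remark}

\begin{remark}
The converse of Theorem~\ref{thm:search} is folklore. Let $L \doteq R$
be a pure equation of type $\sigma$ with unknowns $\vc{Y:\sigma}$.
Declare $o : \type$, $eq : \sigma \ra \sigma \ra \type$,
$\mathit{refl} : \tpi{y}{\sigma}{eq~y~y}$, $sol : \type$ and
$pack : \tpis{Y}{\sigma}{eq~L~R \ra sol}$. The inhabitants of $sol$ are
the terms $pack~\vc{N}~(\mathit{refl}~L[\vc{N/Y}])$ for closed
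solutions $\vc{N}$. Up to this wrapping and to abstraction over
constants, LF types and simply typed equations define the same sets of
closed terms.
\end{remark}

\subsection{Related work}

Elliott \cite{Ell89} and Pym \cite{Pym92} obtain unification for LF by
modifying Huet's procedure so that it keeps track of dependent types.
Theorem~\ref{thm:search} shows that, for closed answers, the unmodified
procedure is enough. Southern and Nadathur \cite{SN14} treat
meta-variables within the $hastype$ translation and retain typing
premises. That \emph{solvability} of LF queries reduces to simply typed
unification already follows from undecidability proofs such as
Goldfarb's \cite{Gol81}. Such a reduction passes through a coding of
computations, whereas here the solutions are the LF terms themselves
and there are no auxiliary unknowns.

The closest precedent for Theorem~\ref{thm:equation} concerns
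dinaturality. Simply typed terms satisfy a dinaturality equation
\cite{GSS92}. Pistone proved that, conversely, this equation implies
typability of closed normal untyped terms, for simple types and for
positive types of System~F \cite{Pis17,Pis19}. Without dependencies our
equation is essentially his. With dependencies, tags contain terms, and
each side tags those terms again by its own convention; the theorem
shows that this does not disturb the characterization. The operations
$\uparrow$ and $\downarrow$ have the shape of reflection and
reification in normalization by evaluation \cite{BS91,AAD07}, and the
two signs recall the two parties to a higher-order contract
\cite{FF02}. Abstracting an unknown over constants is Miller's raising
\cite{Mil92}.

\section{Checking compact proofs}
\label{sec:compact}

Call a signature \emph{second-order} if, in each of its declarations
$w : \tpis{x}{B}{T}$ with $T$ a base type or $\type$, every $B_i$ has
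the form $\tpis{y}{P}{Q}$ with base types $\vc{P}$ and $Q$. An object
of base type then binds only variables of base type. The encodings of
first-order and higher-order logic in \cite{HHP93} are of this kind.

A \emph{system} over such a signature $\Gamma$ consists of finitely
many definitions $F~\vc{y} = t$ and a main term $t_0$. The parameters
$\vc{y}$ have type $o$. The bodies and the main term are long normal
terms of type $o$, built from the object constants of $\Gamma$, the
defined symbols and, in a body, its parameters. The defined symbols
have only simple types, and need not have any LF type. The
\emph{unfolding} of the system is obtained from $t_0$ by expanding
definitions without capture. It is finite if the definitions are
acyclic.

\subsection{Abbreviations}

\begin{theorem}
\label{thm:abbrev}
Fix a valid second-order signature $\Gamma$. There is a randomized
algorithm that takes a valid base type $Q$ and an acyclic system, of
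total size $n$, and decides whether $\Gamma \vdash M : Q$ for the
unfolding $M$. It runs in time polynomial in $n$ and $\log |M|$, where
$|M|$ is the size of $M$. It always accepts a well-typed $M$, and
rejects an ill-typed one with probability at least $1/2$.
\end{theorem}

If no parameter occurs twice in its body, then $|M|$ is at most the
product of the sizes of the bodies and the main term, hence at most
$2^n$. The running time is then polynomial in $n$. We use the following
result on circuits that add and multiply noncommuting indeterminates.

\begin{proposition}[\cite{AJMR19}]
\label{prop:pit}
Given a noncommutative circuit of size $s$ over $\mathbb{F}_2$ and a
bound $t$ on the number of monomials in its output, a randomized
algorithm tests whether the output is zero in time polynomial in $s$
and $\log t$. It always accepts zero, and rejects any other polynomial
with probability at least $1/2$.
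\end{proposition}

\begin{proof}[Theorem~\ref{thm:abbrev}]
Let $S^\eps$ be the long normal form of $\den{M : Q}^\eps_\Gamma$. We
encode these terms as polynomials that have small circuits, and then
isolate a sparse part of their difference.

\smallskip\noindent\emph{Terms as polynomials.}
Call $\tau$ and the constants of $\Gamma$ \emph{symbols}. The $i$th
argument of a symbol $h$ is a function of some number $r_i$ of
variables of type $o$. Introduce letters $\ell_h$, $\ell_{h,i}$ and
$\ell_{h,i,j}$ for $1 \le j \le r_i$, and let $R$ be the ring of
noncommutative polynomials in these letters over $\mathbb{F}_2$. In the
full type hierarchy over $R$, interpret $h$ by
\begin{equation}
\label{eq:interp}
h(f_1,\ldots,f_k) = \ell_h + \sum_i \Bigl( \ell_{h,i}\, f_i(\mathbf{0})
   + \sum_j \ell_{h,i,j}\,\bigl(f_i(\mathbf{e}_j) - f_i(\mathbf{0})\bigr) \Bigr),
\end{equation}
where $\mathbf{0}$ is the zero tuple and $\mathbf{e}_j$ the $j$th unit
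tuple.

Let $t$ be a long normal term of type $o$ over the symbols and some
variables $y$ of type $o$. A path from its root spells a word in the
letters $\ell_{h,i}$. By induction, $t$ denotes an affine function
$p_t + \sum_y p_{t,y}\,y$, where $p_{t,y}$ is the sum of the paths to
the occurrences of $y$. The polynomial $p_t$ has one word for each
remaining occurrence. For a symbol $h$, this word is its path followed
by $\ell_h$. For a bound variable, it is its path with the letter
$\ell_{h,i}$ at the binder changed to the appropriate $\ell_{h,i,j}$.
Each word determines the position of its occurrence and the symbol or
binder found there.

\smallskip\noindent\emph{A small circuit.}
The normal forms $\lambda\vc{x}.r_w$ of the terms $w\rho^\eps_\Gamma$
depend only on $\Gamma$ and $\eps$. Since substitution commutes with
unfolding, we may evaluate $S^\eps$ by evaluating the definitions, and
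then $\dn{\eps}{Q} t_0$, with each $w$ read as $\lambda\vc{x}.r_w$.
Proceed from the bottom up, recording for each subterm of type $o$ the
coefficients of its affine function in the $O(n)$ variables in scope.
At a defined symbol we compose affine functions. At a constant $w$ we
traverse the fixed term $r_w$, using (\ref{eq:interp}) at symbols and
composition at the $x_i$. This takes $O(n)$ ring operations for each
node and each argument position of the input. Hence
$f = p_{S^+} - p_{S^-}$ has a circuit of size $O(n^2)$.

\smallskip\noindent\emph{A sparse part.}
Because tags are nested inside tags, $f$ may have far more than $|M|$
monomials. Let $f_1$ consist of those words of $f$ that contain
$\ell_{\tau,1}$ exactly once. Keeping at each gate the components of
degree $0$ and $1$ in this letter gives a circuit of size $O(n^2)$ for
$f_1$. If $M$ is well typed, then $f_1 = 0$ by
Theorem~\ref{thm:equation}.

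For the converse, apply the rules of Figure~\ref{fig:lf} upwards from
$M : Q$, without comparing types. This assigns to each subterm
$y~\vc{N}$ of $M$ a required type $Q'$ and an actual type $P\sN$, and
$M$ is well typed when these always coincide. By
Lemma~\ref{lem:unfold}, both $S^+$ and $S^-$ consist of $M$ with one
tag above each such subterm. The first argument of this tag is
$\den{P\sN}^+$ in $S^+$ and $\den{Q'}^-$ in $S^-$, taken in the local
context. The words with one $\ell_{\tau,1}$ describe these first
arguments completely, except for the first arguments of tags nested
within them. They therefore determine the results of erasing all tags,
which are $P\sN$ and $Q'$ by Lemma~\ref{lem:erase}. So $f_1 = 0$
implies that $M$ is well typed.

Each required or actual type is $Q$, or is obtained from a base type
written in $\Gamma$ by substituting subterms of $M$ or variables for
its $\Pi$-bound variables. Let $c$ bound the sizes of the base types in
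$\Gamma$. Applying a subterm of $M$ to arguments of type $o$ and size
at most $s$, where $s \ge 1$, gives a term of size at most $|M|\,s$. By
induction on the base type, each instance thus has size at most
$c\,|M|^c$. By Lemma~\ref{lem:unfold}, a type of size $s$ accounts for
at most $2s$ words with one $\ell_{\tau,1}$, since each of its subterms
receives at most one tag. Hence $f_1$ has at most
$4\,|M| \max(n, c\,|M|^c)$ monomials.

\smallskip\noindent\emph{The algorithm.}
The size of the unfolding of $F~\vc{t}$ is an affine function, with
natural coefficients, of the sizes of the unfoldings of $\vc{t}$.
Computing these coefficients with all numbers capped at $2^b+1$ decides
$|M| \le 2^b$ in time polynomial in $n$ and $b$. We double $b$ until
this holds, and apply Proposition~\ref{prop:pit} to $f_1$. \qed
\end{proof}

\subsection{Omitted rigid arguments}

For each object constant of $\Gamma$, choose a set of argument
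positions whose variables are rigid. The \emph{compact form} of an
object is obtained by deleting the arguments in these positions
throughout. For example, let $f$ be a binary constant and $a, b$ unary
constants on a type $i$, let $p : (i \ra i) \ra \type$, and declare
\begin{tabbing}
\qquad\=\kill
\>$stop : \tpi{F}{i \ra i}{p~(\lambda y.F~y)}$,\\
\>$step : \tpi{F}{i \ra i}{p~(\lambda y.\,f~(F~(a~y))~(F~(b~y))) \ra p~(\lambda y.F~y)}$.
\end{tabbing}
Then $step^n~stop$ is the compact form of a proof of $p~(\lambda y.y)$.
The explicit proof has size $2^{O(n)}$ and at least $2^n$ distinct
subterms. A checker that builds it needs exponential time even if it
shares all equal subterms, while the next theorem gives polynomial
time.

\begin{theorem}
\label{thm:rigid}
Fix a valid second-order signature $\Gamma$ and a choice of rigid
positions. There is a randomized algorithm that takes a valid base type
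$Q$ and a term $D$, of total size $n$, together with a number $b$, and
decides whether $D$ is the compact form of an object $M$ with
$\Gamma \vdash M : Q$ and $|M| \le 2^b$. It runs in time polynomial in
$n$ and $b$, and has one-sided error as in Theorem~\ref{thm:abbrev}.
\end{theorem}

\begin{proof}
We construct in polynomial time an acyclic system for the only possible
$M$. An \emph{atom} is a variable of type $o$ not declared in $\Gamma$,
or a defined symbol applied to such variables. We represent objects and
base types by atoms, using definitions of the two forms
\[
F~\vc{y} = w~(\lambda\vc{z_1}.a_1) \ldots (\lambda\vc{z_k}.a_k)
\qquad\mbox{and}\qquad
F~\vc{y} = G~a_1 \ldots a_k .
\]
Here $w$ is a constant, $G$ is a defined symbol, the $a_i$ are atoms,
and $\vc{y}$ lists exactly the non-constant free variables of the body.
By induction, the unfolding of a defined symbol is headed by a
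constant, and every variable of an atom occurs in its unfolding. The
\emph{height} of a defined symbol is one more than the greatest height
of a defined symbol in its body, or $1$ if there is none. An atom has
the height of its symbol, and a variable has height $0$.

We need three operations. \emph{Construction} applies a constant to
abstracted atoms by adding a definition of the first form.
\emph{Substitution} of atoms into an atom $a$ is immediate if $a$ is a
variable, and otherwise adds a definition of the second form.
\emph{Selection} finds the head of the unfolding of $F~\vc{y}$ and
returns its $i$th argument as an abstracted atom $\lambda\vc{z}.a$;
other applications of $F$ to variables are handled by renaming. For the
first form, the result is read off. For the second, we select
recursively in $G$ and substitute $a_1,\ldots,a_k$ for the parameters
of $G$ in the result.

By induction, selection in a symbol of height $H$ adds at most $H$
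definitions, and both these and its result have height at most $H$. It
raises the greatest arity by at most the length of $\vc{z}$, which is
bounded in terms of $\Gamma$. A construction or substitution raises the
greatest height by at most one. Thus $O(n)$ operations, performed with
$O(n)$ variables in scope, keep heights and arities in $O(n)$ and take
polynomial time.

Now construct an atom for $Q$ and traverse $D$, carrying an atom for
the required type. A bound variable is returned unchanged. At a
constant $c : \tpis{x}{B}{P}$ we proceed as follows.
\begin{enumerate}
\item For each omitted position $i$, use selections to follow, in the
required type, the path that leads in $P$ to a rigid occurrence
$x_i~\vc{y}$. If it reaches the atom $a$, put
$N_i = \lambda\vc{y}.a$. Reject if a head on the way differs from the
one in $P$, or if $a$ contains a variable that is bound on the path but
is not among $\vc{y}$.
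\item For each retained position $i$, in increasing order, build an
atom for the target of $B_i\sN$ by constructions and substitutions.
Obtain $N_i$ by processing the corresponding argument in $D$
recursively, under its abstractions.
\item Return an atom for $c~\vc{N}$.
\end{enumerate}
We also reject if $D$ is not well scoped or has incorrect arities. Each
node of $D$ costs a bounded number of operations. Unless we reject, the
definitions on which the final atom depends form a system, and its
unfolding $M'$ has compact form $D$.

Suppose that $D$ is the compact form of some $M$ with
$\Gamma \vdash M : Q$. At a subterm $c~\vc{N}$ of $M$, the required
type is $P\sN$. Substitution does not alter the path to a rigid
occurrence $x_i~\vc{y}$, and it places $N_i~\vc{y}$ at the end of that
path. Step~1 therefore recovers $N_i$. By induction on $D$, the
procedure does not reject and $M' = M$. It remains to test
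$|M'| \le 2^b$ as before and to apply Theorem~\ref{thm:abbrev}. \qed
\end{proof}

\subsection{Recursive definitions}

We now allow cyclic systems that are \emph{guarded}, meaning that the
body of every definition is headed by a constant. The unfolding is then
a possibly infinite object. To type it, we allow infinite derivations
in Figure~\ref{fig:lf} and compare types as infinite trees. We impose
no inductiveness conditions on infinite branches. For instance, given
$s : nat \ra nat$ and $cons : \tpi{x}{nat}{str~(s~x) \ra str~x}$, the
definition $F~y = cons~y~(F~(s~y))$ makes $F~z$ an object of type
$str~z$. Its derivation involves infinitely many different types.

\begin{theorem}
\label{thm:rec}
Given a valid second-order signature $\Gamma$, a valid base type $Q$,
both finite, and a guarded system with unfolding $M$, it is decidable
whether $\Gamma \vdash M : Q$.
\end{theorem}

\begin{proof}
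Regard the defined symbols as simply typed terms with fixed-point
operators. Call two such terms equal if they have the same $\eta$-long
B\"ohm tree. This is a congruence that contains $\beta\eta$ and is
closed under substitution, so Lemmas~\ref{lem:unfold}
and~\ref{lem:erase} still hold. The objects and types that arise below
are built from subtrees of $M$ and finite terms by finitely many
substitutions for variables of type $o$. They therefore have no
undefined nodes, and by Lemma~\ref{lem:unfold} neither do their tagged
versions.

We first extend Theorem~\ref{thm:equation} to $M$. The first half of
its proof shows that a judgment satisfying the equation is the
conclusion of a rule whose premises satisfy the equation. Iterating
this gives a possibly infinite derivation. The second half shows, by
induction on $k$, that the two sides of (a) and (b) agree to depth $k$,
once we know that the types $B_i\sN$ in derivable premises are valid.

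To see this, note that substituting a well-typed object for a variable
of base type preserves derivability: substitute throughout the
derivation, and graft a weakened derivation of the object onto each
leaf for that variable. Now argue by induction on the \emph{finite}
derivation that $B_i$ is valid, substituting $\vc{N}$ for $\vc{x}$. The
only steps not preserved directly are those that backchain on some
$x_j$. There $N_j = \lambda\vc{y}.t$ with $\vc{y}$ of base types, and
we graft the derivations of the instantiated arguments into that of
$t$.

It remains to decide whether the two trees
$S^\eps = \den{M : Q}^\eps_\Gamma$ are equal. We eliminate binders.
Take new constants $0$ and $1$ and, for each symbol $h$, a first-order
constant $\hat h$. Substitute for $h$ the term that maps
$f_1,\ldots,f_k$ to $\hat h$ applied to all the $f_i(\mathbf{0})$ and
$f_i(\mathbf{e}_j)$. This preserves equality. It also preserves
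inequality. Indeed, consider a first position at which $S^+$ and $S^-$
differ. If one of the heads there is a symbol, follow the arguments
$f_i(\mathbf{0})$ to that position. If they are distinct bound
variables, do the same, except at the binder of the first, where we
follow the argument that sets it to $1$. In both cases the translated
trees differ.

Apply $\rho^\eps_\Gamma$ and then this substitution to the bodies of
the definitions and to $\dn{\eps}{Q} t_0$, using a separate copy of the
defined symbols for each sign. The normal forms have type $o$ and only
first-order free symbols, so they contain no abstractions. We obtain
two guarded first-order recursion schemes that generate the translated
trees. Equality of the trees of such schemes reduces to equivalence of
deterministic pushdown automata \cite{Cou83}, which is decidable
\cite{Sen01}. \qed
\end{proof}

\begin{remark}
\label{rem:hard}
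Equality also reduces to typing. Over a signature of trees of type $i$,
declare $\mathit{refl} : \tpi{x}{i}{eq~x~x}$ and
$k : \tpi{x}{i}{\tpi{y}{i}{eq~x~y \ra p}}$. Then
$k~F~G~(\mathit{refl}~F)$ has type $p$ exactly when $F$ and $G$ unfold
to the same tree. The problem of Theorem~\ref{thm:rec} thus contains
the equivalence problem for guarded first-order schemes.
\end{remark}

\subsection{Related work}

The checkers of Necula and Lee \cite{NL98} and of Reed \cite{Ree08}
recover omitted arguments and compare the resulting types. They permit
more forms of omission than Theorem~\ref{thm:rigid}, and they are not
confined to second-order signatures. Terms represented with sharing can
be compared in linear time \cite{CAS19}, but the example preceding
Theorem~\ref{thm:rigid} shows that such representations may themselves
be exponentially large. Equality of trees given by straight-line
grammars is decidable in polynomial time when parameters are not
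duplicated, and in polynomial space in general \cite{BLM08}. The
logarithmic dependence in our bounds comes from the identity test of
\cite{AJMR19}; our contribution is the reduction of the whole typing
problem to a single sparse identity.

Chen and Pfenning \cite{CP23} decide typing for circular LF terms in
which recursion constants are applied only to bound variables. Chen
\cite{Che23} removes this restriction and obtains a framework in which
type checking is undecidable. Theorem~\ref{thm:rec} shows that the
restriction is not needed for second-order signatures and parameters of
base type. The two decidable classes are incomparable, since
\cite{CP23} allows higher orders and also checks inductiveness
conditions.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that LF typing is expressed by one equation between
simply typed terms. Consequently, a translation of LF needs no typing
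premises, even for queries with meta-variables. Over second-order
signatures, the same equation allows compact and recursively defined
proofs to be checked without unfolding them.

Two limitations suggest further work. First, Theorem~\ref{thm:search}
makes no claim about the speed of search. Its equations lie outside the
pattern fragment, and abstraction over the signature raises the order
of the unknowns. It would be useful to have a unification procedure
specialized to equations of this shape. Second, an explicit proof can
be doubly exponential in its compact form, so
Theorems~\ref{thm:abbrev} and~\ref{thm:rigid} do not give polynomial
time in all cases. By Remark~\ref{rem:hard}, removing the dependence on
$\log |M|$ from Theorem~\ref{thm:abbrev} would yield a randomized
polynomial-time equality test for arbitrary straight-line tree
grammars. We know of no better bound for that problem than polynomial
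space.

\end{document}
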